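# Lower bounds for convergence rates of restarted GMRES and the gain from initial iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method GMRES($n,k$) of Sidi and Shapira, $n$ Richardson iterations precede every restart of GMRES($k$). Their bounds estimate a single cycle. We show that every worst-case estimate of this kind, however sharp, can overstate the number of cycles almost quadratically. We work in exact arithmetic with real systems whose matrices have a positive semidefinite symmetric part, and we measure difficulty by a decay time $\tau$ defined through a Lyapunov equation. For fixed $n\ge1$ and $k\ge2$, and suitably damped Richardson iterations, GMRES($n,k$) reduces every real residual by a factor $\varepsilon$ in $O(\tau\log(2/\varepsilon))$ matrix–vector products. No Krylov subspace method has a better worst-case order in $\tau$. In contrast, GMRES($m$) needs in the worst case at least $c\tau^2/(m\log\tau)$ products to halve the residual, with $c>0$ absolute. The example is a central difference convection matrix on which the Richardson iteration alone diverges.

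## 1. Introduction

Consider a real nonsingular system
$$Ax=b \tag{1.1}$$
and the Richardson iteration $x\mapsto x+(b-Ax)$, which multiplies the residual by $I-A$. Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Sidi and Shapira [12] proposed to alternate $n$ Richardson iterations with $k$ steps of GMRES [11]. The residuals at the ends of the cycles of this method, GMRES($n,k$), satisfy
$$r_{j+1}=p_j(A)(I-A)^nr_j, \tag{1.2}$$
where $p_j\in\Pi_k$ minimizes the Euclidean norm $\|r_{j+1}\|$. The case $n=0$ is GMRES($k$), and the case $n=1$ goes back to Kaniel and Stein [6].

Let $\psi_{n,k}(A)$ be the maximum of $\|r_1\|/\|r_0\|$ over real $r_0\ne0$. For diagonalizable $A=R\Lambda R^{-1}$, the basic estimate of [12] is
$$\psi_{n,k}(A)\le\kappa(R)\,\Gamma_{n,k},\qquad \Gamma_{n,k}=\min_{p\in\Pi_k}\max_{\lambda\in\operatorname{spect}(A)}|(1-\lambda)^np(\lambda)|, \tag{1.3}$$
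and $\Gamma_{n,k}$ is then bounded by means of Jacobi polynomials. No improvement of (1.3) can go below $\psi_{n,k}(A)$, and clearly
$$\psi_{n,k}(A)\ge\psi_{0,n+k}(A). \tag{1.4}$$
Over one cycle, then, the initial iterations are a cheap substitute for further GMRES steps. Yet GMRES($20,20$) needed fewer cycles than GMRES($40$) in two experiments of [12], where numerical instability was suggested as a cause. We show that such a reversal can occur in exact arithmetic and in the worst case, and that it can be very large.

For $\tau\ge1$, let $\mathcal C_\tau$ be the class of real square matrices $B$, of any order, for which there is a real symmetric $X$ with
$$\|B\|\le1,\qquad B+B^T\succeq0,\qquad XB+B^TX=I-B^TB,\qquad 0\preceq X\preceq\tau I. \tag{1.5}$$
If $B$ has the first two properties and no eigenvalue on the imaginary axis, then $X=\int_0^\infty e^{-tB^T}(I-B^TB)e^{-tB}\,dt$ solves the equation. Any $\tau\ge\max\{1,\int_0^\infty\|e^{-tB}\|^2dt\}$ is then admissible, so $\tau$ may be read as a decay time. We take $A=\omega B$ with $\omega>0$. The damping parameter $\omega$ affects only the Richardson iterations.

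We prove the following for real initial residuals.

- For fixed $n\ge1$, $k\ge2$ and $\omega\le1/(7\sqrt n)$, the worst-case number of cycles in which GMRES($n,k$) halves the residual on $\mathcal C_\tau$ is of exact order $\tau$.
- For GMRES($m$), $m\ge2$, this number lies between $c\tau^2/(m^2\log\tau)$ and $C\tau^2$ when $\tau\ge4$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The lower bounds come from matrices that satisfy the hypotheses of [12].

Embree [3] showed by small examples that, for particular initial residuals, a shorter restart can beat a longer one. Krzysik, De Sterck and Smith [7] studied a related restarted Anderson iteration on certain normal systems. For normal matrices, an argument of Vecharynski and Langou [15] excludes any worst-case reversal (see section 4). The initial delay of unrestarted GMRES on convection problems is analyzed in [8].

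The bound of Eisenstat, Elman and Schultz [2] requires a definite symmetric part. Embree [4] removes this requirement by passing to a Lyapunov inner product, at the price of a constant that has to be paid again at each restart. Our upper bound also uses a Lyapunov form. The new point is that GMRES can increase this form only in proportion to the decrease it achieves in $\|r\|^2$, so that the increases can be summed over all cycles. We know of no earlier worst-case separation of this kind between $n=0$ and $n=1$.

Section 2 derives the upper bounds and section 3 the lower bounds. Section 4 compares them with each other and with (1.3). The facts needed about the example are proved in the appendix.

## 2. Derivation of upper bounds

Fix $B\in\mathcal C_\tau$ and write $X[y]=\langle Xy,y\rangle$. By (1.5), $\|y\|^2=2\langle XBy,y\rangle+\|By\|^2$ for real $y$. Hence
$$\|y\|\le3\tau\|By\|, \tag{2.1}$$
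and $B$ is nonsingular. We shall use von Neumann's inequality [10] for the half-plane: if $B+B^T\succeq0$ and $f$ is a rational function bounded on $\operatorname{Re}\lambda\ge0$, then $\|f(B)\|\le\sup_{\operatorname{Re}\lambda\ge0}|f(\lambda)|$.

### 2.1. The correction made by GMRES

Let $k$ steps of GMRES take a real residual $u$ to $r=p(B)u$, with $p\in\Pi_k$ real, and put $d=u-r$. Then
$$r\perp f(B)u\quad\text{whenever }\deg f\le k,\ f(0)=0. \tag{2.2}$$
In particular, $\|d\|^2=\|u\|^2-\|r\|^2$. Assume for now that $r\ne0$ and $d\ne0$.

Let $\zeta_i$ be the zeros of $p$, repeated according to multiplicity. Write $p(\lambda)=(1-\lambda/\zeta_i)q(\lambda)$ and $y=q(B)u\ne0$. Then (2.2) with $f=\lambda q$ gives $\langle y,By\rangle=\|By\|^2/\zeta_i$, so $\operatorname{Re}\zeta_i\ge0$. Put
$$L=\sum_i|\zeta_i|^{-1},\qquad \sigma=-p'(0)=\sum_i\zeta_i^{-1}\in[0,L].$$
Since $p$ is real, for $\alpha>0$ we have
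$$p(-\alpha)=\prod_i|1+\alpha/\zeta_i|\ge\Big(1+\alpha^2\sum_i|\zeta_i|^{-2}\Big)^{1/2}\ge(1+\alpha^2L^2/k)^{1/2}.$$
We may therefore choose $\alpha>0$ with $p(-\alpha)=2$, and then $\alpha L\le\sqrt{3k}$.

Let $\Psi=B(\alpha I+B)^{-1}$. Substituting $y=(\alpha I+B)s$, and arguing in the same way with $B^T$, we find
$$\langle\Psi y,y\rangle\ge\max\{\|\Psi y\|^2,\|\Psi^Ty\|^2\}\quad\text{for real }y. \tag{2.3}$$
In particular, $\|\Psi\|\le1$. By the choice of $\alpha$, the function $f(\lambda)=\lambda(2-p(\lambda))/(\alpha+\lambda)$ is a polynomial admissible in (2.2). (Test polynomials obtained by dividing out a linear factor are familiar from the symmetric case [9].) Since $f(B)u=\Psi(r+2d)$, we obtain
$$\langle\Psi r,r\rangle=-2\langle d,\Psi^Tr\rangle\le2\|d\|\,\langle\Psi r,r\rangle^{1/2}.$$
Thus $\|\Psi r\|\le2\|d\|$, and so $\|\Psi u\|\le3\|d\|$.

Now put
$$v=(I+LB)^{-1}u,\qquad E=\sqrt{27k}\,\|d\|.$$
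The function $(\alpha L+L\lambda)/(1+L\lambda)$ has modulus at most $\max\{1,\alpha L\}\le\sqrt{3k}$ on the right half-plane. Evaluated at $B$, it takes $\Psi u$ to $LBv$. Hence
$$\|u-v\|=L\|Bv\|\le E. \tag{2.4}$$

We next isolate the first-order part of $d$. Let $\chi(\lambda)=\prod_i(1+\lambda/|\zeta_i|)^{-1}$. On the right half-plane each factor has modulus at most 1, so that $|\chi|\le1$ and $|1-\chi(\lambda)|\le L|\lambda|$. For real $\xi$,
$$|p(\mathrm i\xi)|^2=|p(\mathrm i\xi)p(-\mathrm i\xi)|=\prod_i|1+\xi^2/\zeta_i^2|\le|\chi(\mathrm i\xi)|^{-2}.$$
By the maximum principle, $|p\chi|\le1$ on the right half-plane, and so $F=\chi(1-p)$ satisfies $|F|\le2$ there. The same bound holds on the disc $|L\lambda|\le\frac12$, where $|\chi|\le2$ and $|1-p|\le e^{1/2}-1<1$.

Since $F(\lambda)=\sigma\lambda+\cdots$ at the origin, the function
$$\varphi(\lambda)=\frac{(1+L\lambda)F(\lambda)-\sigma\lambda}{(L\lambda)^2}$$
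is analytic on the union of the disc and the half-plane. At points of this union with $s=|L\lambda|\ge\frac12$, we have $|\varphi|\le(2+3s)/s^2\le14$. The maximum principle extends this bound to the disc.

Finally, $d=F(B)u+(I-\chi(B))d$, which can be written as
$$d=B(\sigma v+w),\qquad w=L\varphi(B)(u-v)+B^{-1}(I-\chi(B))d. \tag{2.5}$$
Von Neumann's inequality and (2.4) give
$$\|w\|\le L(14E+\|d\|)\le15LE. \tag{2.6}$$

### 2.2. The change in the Lyapunov form

By (2.5),
$$X[r]-X[u]=X[d]-2\langle Xd,u-v\rangle-2\sigma\langle XBv,v\rangle-2\langle w,B^TXv\rangle .$$
The third term equals $-\sigma(\|v\|^2-\|Bv\|^2)\le0$. For the fourth, (1.5), (2.1) and (2.4) give
$$\|B^TXv\|=\|(I-B^TB)v-XBv\|\le4\tau\|Bv\|\le4\tau E/L.$$
When this is multiplied by (2.6), the scale $L$, over which we have no control, cancels. Hence
$$X[r]-X[u]\le\tau(\|d\|^2+2\|d\|E+120E^2)\le121\tau E^2 .$$
This proves the following inequality, which is trivial in the excluded cases $r=0$ and $d=0$.

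**Theorem 2.1.** Let $B\in\mathcal C_\tau$, and let $k\ge1$ steps of GMRES take the real residual $u$ to $r$. Then
$$X[r]\le X[u]+3300\,k\tau\,(\|u\|^2-\|r\|^2). \tag{2.7}$$

### 2.3. A complete cycle

We first show that two GMRES steps always make some progress. Computations of this type occur in the study of nonstagnation [13] and of strongly stable Runge–Kutta methods [14].

Put $H=B+B^T$. Since $0\preceq H\preceq2I$, we have $\|Hy\|^2\le4\langle By,y\rangle$ for real $y$. Therefore
$$\langle B^2y,y\rangle=\langle By,Hy\rangle-\|By\|^2\le2\langle By,y\rangle-\tfrac12\|By\|^2 .$$
Also $\|(2I-B)By\|^2\le5\|By\|^2$. With $q(\lambda)=1-(2\lambda-\lambda^2)/10$, it follows that
$$\|q(B)y\|^2\le\|y\|^2-\tfrac1{20}\|By\|^2. \tag{2.8}$$

Now let $n\ge1$, $k\ge2$ and $n\omega^2\le1/49$. Put
$$T=I-\omega B,\qquad h=n\omega,\qquad \gamma=(1+\omega^2)^n-1\le\tfrac1{40}.$$
We have $\|Ty\|^2\le\|y\|^2+\omega^2\|By\|^2$, so $\|T\|^2\le1+\omega^2$. Since $T$ commutes with $B$,
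$$\omega^2\sum_{l=0}^{n-1}\|BT^ly\|^2\le\gamma\|By\|^2,\qquad \|T^ny\|^2\le\|y\|^2+\gamma\|By\|^2. \tag{2.9}$$

Let $u=T^nr_j$ and $\eta=\|r_j\|^2-\|r_{j+1}\|^2$. By minimality, $\|r_{j+1}\|\le\|T^nq(B)r_j\|$. Using (2.8), (2.9) and $\|q(B)\|\le1$, we obtain
$$\|Br_j\|^2\le40\eta,\qquad \|u\|^2-\|r_{j+1}\|^2\le\eta+\gamma\|Br_j\|^2\le2\eta. \tag{2.10}$$

By (1.5), a Richardson iteration changes the Lyapunov form according to
$$X[Ty]=X[y]-\omega\|y\|^2+\omega\|By\|^2+\omega^2X[By].$$
We sum this over $y=T^lr_j$, $0\le l<n$. Each such $y$ satisfies $\|y\|^2\ge\|u\|^2/(1+\gamma)\ge\frac12\|r_{j+1}\|^2$ and $\|By\|^2\le41\eta$. By (2.9) and (2.10), the last terms add up to at most $\tau\eta$. Thus
$$X[u]\le X[r_j]-\tfrac h2\|r_{j+1}\|^2+(41h+\tau)\eta .$$
Adding (2.7) and using (2.10), we find
$$X[r_{j+1}]\le X[r_j]-\tfrac h2\|r_{j+1}\|^2+\beta\eta,\qquad \beta=41h+6601k\tau .$$

As in hypocoercivity arguments [16], we now pass to the modified energy $\Phi[y]=X[y]+\beta\|y\|^2$. It satisfies $\beta\|y\|^2\le\Phi[y]\le2\beta\|y\|^2$, and the last inequality gives
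$$\big(1+h/(4\beta)\big)\,\Phi[r_{j+1}]\le\Phi[r_j].$$
This proves part (i) of the next theorem. Part (ii) follows from (2.1) and (2.8).

**Theorem 2.2.** Let $A=\omega B$ with $B\in\mathcal C_\tau$ and $\omega>0$. Let $k\ge2$, and let $r_0$ be real.

(i) If $n\ge1$ and $\omega\le1/(7\sqrt n)$, then GMRES($n,k$) satisfies
$$\|r_j\|^2\le2\Big(1+\frac{n\omega}{164\,n\omega+27000\,k\tau}\Big)^{-j}\|r_0\|^2 .$$
In particular, for $0<\varepsilon<1$, we have $\|r_j\|\le\varepsilon\|r_0\|$ once $j\ge C\big(1+k\tau/(n\omega)\big)\log(2/\varepsilon)$.

(ii) If $n=0$, then $\|r_j\|^2\le\big(1-1/(180\tau^2)\big)^j\|r_0\|^2$.

## 3. Lower bounds for a convection problem

Let $B_N$ act on vectors $(u_l)_{|l|\le N}$ by
$$(B_Nu)_l=\tfrac12(u_{l+1}-u_{l-1}),\qquad u_{N+1}:=u_N,\quad u_{-N-1}:=-u_{-N}. \tag{3.1}$$
This is the skew-symmetric central difference matrix with $\frac12$ added to its first and last diagonal entries. By theorem A.1 in the appendix, $B_N\in\mathcal C_{2N}$. By theorem A.2, it is diagonalizable with spectrum in a disc that omits the origin, as required in [12]. Moreover, the Richardson iteration for $\omega B_N$ diverges when $N>2/\omega+\frac12$.

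Let $K$ be the central difference operator on $l_2(\mathbb Z)$, and extend finite vectors by zero. Under the transform $\hat f(z)=\sum_lf_lz^l$, the operator $K$ becomes multiplication by
$$\lambda(z)=\tfrac12(z^{-1}-z),\qquad \lambda(e^{\mathrm i\theta})=-\mathrm i\sin\theta .$$
For $t>0$, the circle $|z|=e^t$ is mapped onto an ellipse $\mathcal E_t$ with foci $\pm\mathrm i$. We put $\mathcal E_0=[-\mathrm i,\mathrm i]$ and $\|q\|_t=\max_{\mathcal E_t}|q|$. Bernstein's theorem (theorem 3.5 in [12]) states that $\|q\|_t\le e^{t\deg q}\|q\|_0$ for every polynomial $q$.

### 3.1. Arbitrary Krylov subspace methods

Let $b$ be the indicator vector of $|l|\le N/2$, which has $s\ge N$ nonzero entries. If $\deg P\le N/2$ and $P(0)=1$, then $P(B_N)b=P(K)b$, and the entries of this vector add up to $s$. Its norm is therefore at least $s/\sqrt{2N+1}\ge\|b\|/\sqrt3$. We have shown:

**Theorem 3.1.** There is a real $b$ such that $\|P(B_N)b\|>\frac12\|b\|$ for every polynomial $P$ with $P(0)=1$ and $\deg P\le N/2$.

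### 3.2. GMRES($m$) on the infinite grid

For real data the GMRES polynomials of $K$ are even. They spread the residual but do not transport it, and we shall choose $b$ so that the spreading is explicit.

Let $m\ge2$, $N\ge2$ and
$$J=\Big\lfloor\frac{c_0N^2}{m^2\log N}\Big\rfloor,$$
where $c_0\le84^{-2}$ is a small absolute constant. There will be nothing to prove if $J=0$. If $J\ge1$, then $m\le N/8$ and $J\le N^2$. By decreasing $c_0$, we may also assume that $N$ exceeds any given absolute constant.

Put $\mu=2\lfloor m/2\rfloor$, and let $M$ be the largest multiple of $\mu$ not exceeding $N/2$, so that $M\ge3N/8$. Let $b$ be the indicator vector of the odd integers in $(-M,M)$. Let $p_*(\lambda)=T_{\mu/2}(1+2\lambda^2)\in\Pi_m$, where $T_\nu$ is the Chebyshev polynomial of degree $\nu$. Then
$$\|b\|^2=M,\qquad \hat b(e^{\mathrm i\theta})=\frac{\sin M\theta}{\sin\theta},\qquad p_*(\lambda(z))=\tfrac12(z^\mu+z^{-\mu}).$$
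Let $V$ be the space of real polynomials of degree at most $m$ that vanish at 0. With all polynomials evaluated at $-\mathrm i\sin\theta$, define
$$(f,g)_j=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\bar g\,p_*^{2j}\,|\hat b|^2\,d\theta .$$
We need two properties of these inner products. For $v\in V$ and $0\le j\le N^2$,
$$(p_*,v)_j=0,\qquad (v,v)_j\ge cN^{-11}\|v\|_0^2. \tag{3.2}$$

Consider the first. If $v$ is odd, the integrand is odd in $\theta$. If $v$ is even, the integrand is $\cos^{2j+1}(\mu\theta)\sin^2(M\theta)$ times a trigonometric polynomial of degree at most $\mu-2$. All frequencies in the former factor are odd multiples of $\mu$, so the integral vanishes.

For the second, put $g=v/\lambda$. Then $\deg g\le\mu$, $\|g\|_0\ge\|v\|_0$ and $|v\hat b|=|g\sin M\theta|$. The numbers $\sin(\pi l/\mu)$, $|l|\le\mu/2$, are the extremal points of $T_\mu$. By discrete orthogonality, each Chebyshev coefficient of $g(-\mathrm i\xi)$ is at most twice its largest modulus at these points. Since $2(\mu+1)\le N$, there is a point $\theta_0=\pi l/\mu$ at which $|g|\ge\|g\|_0/N$. Bernstein's inequality gives $|dg/d\theta|\le\mu\|g\|_0$. For $|\theta-\theta_0|\le N^{-3}$ we thus have
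$$|g|\ge\frac{\|g\|_0}{2N},\qquad \cos^{2j}(\mu\theta)\ge\tfrac12,\qquad \sin^2(M\theta)\ge(\theta-\theta_0)^2 .$$
Integration over this interval completes the proof of (3.2).

By (3.2), GMRES($m$) for $K$, started from $b$, selects $p_*$ in every cycle. The residual thus evolves as the distribution of a random walk with steps $\pm\mu$. Repetition of the cycle polynomials is a classical feature of symmetric problems [5]; see [1] for the general theory and for the linearized dynamics near a two-cycle. What we need here is stability under the boundary perturbation for almost $N^2/m^2$ cycles, uniformly in $m$.

### 3.3. GMRES($m$) on the finite grid

Run GMRES($m$) for $B_N$ from $r_0=b$, with real cycle polynomials $p_j$. Put $P_j=p_0\cdots p_{j-1}$ and $e_j=p_j-p_*\in V$. We show by induction that
$$\|e_i\|_0\le N^{-20},\qquad 0\le i<J. \tag{3.3}$$

Assume this for all $i<j$, where $j\le J$, and let $t=84(\log N)/N$. Then $Jm^2t^2\le\log N$, and in particular $e^{mt}\le N$. Since $\|p_*\|_t=\cosh\mu t\le e^{m^2t^2/2}$, we have
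$$\|P_j\|_t\le e^{jm^2t^2/2}(1+N^{-19})^j\le N,\qquad \|P_j\|_0\le2 .$$
Let $q$ have degree at most $m$, so that $\|qP_j\|_t\le N^2\|q\|_0$. Theorem A.3, with $e^{-tN/2}=N^{-42}$, yields
$$\|q(B_N)r_j-q(K)P_j(K)b\|\le N^{-36}\|q\|_0. \tag{3.4}$$
Also $\|q(K)P_j(K)b\|\le N\|q\|_0$. The orthogonality of $p_j(B_N)r_j$ to $v(B_N)r_j$ therefore gives
$$\Big|\frac1{2\pi}\int_{-\pi}^{\pi}p_j\,\bar v\,|P_j|^2|\hat b|^2\,d\theta\Big|\le3N^{-35}(1+\|e_j\|_0)\|v\|_0,\qquad v\in V. \tag{3.5}$$

Let $S_j\in V$ be the even part of $e_0+\cdots+e_{j-1}$, with $S_0=0$. On $\mathcal E_0$ it is the real part of this sum, while $p_*$ is real and $|p_*|\le1$. Since $\sum_{i<j}\|e_i\|_0\le N^{-18}$, expansion of the product $P_j$ shows that, on $\mathcal E_0$ and for $j\ge1$,
$$|P_j|^2=p_*^{2j}+2p_*^{2j-1}S_j+O(N^{-36}).$$
With $w_j=e_j+2S_j\in V$, it follows that
$$p_j|P_j|^2=p_*^{2j+1}+p_*^{2j}w_j+O\big(N^{-36}+N^{-18}\|e_j\|_0\big),$$
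and this also holds for $j=0$. We substitute this in (3.5) with $v=w_j$. Using $\|b\|^2\le N$ and both parts of (3.2), we find
$$\|w_j\|_0=O\big(N^{-24}+N^{-6}\|e_j\|_0\big).$$
As $\|e_j\|_0\le\|w_j\|_0+2N^{-18}$, we conclude that $\|w_j\|_0=O(N^{-24})$. The same estimate holds for all earlier indices.

The perturbations are not amplified from cycle to cycle, because
$$S_{j+1}=-S_j+(\text{even part of }w_j).$$
Hence $\|S_j\|_0\le\sum_{i<j}\|w_i\|_0=O(N^{-22})$, and so $\|e_j\|_0=O(N^{-22})$. For large $N$ this is at most $N^{-20}$, and the induction is complete.

Now let $j\le J$ and $f=P_j(K)b$. Since $\lambda(\pm1)=0$, we have $\hat f(\pm1)=\hat b(\pm1)$, so the entries of $f$ with odd index add up to $M$. The vector $f-r_j$ has $O(N^3)$ nonzero entries and, by (3.4), norm at most $N^{-36}$. The entries of $r_j$ with odd index therefore add up to at least $M-1$. There are at most $N+1$ of them, so
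$$\|r_j\|\ge\frac{M-1}{\sqrt{N+1}}>\tfrac12\sqrt M=\tfrac12\|r_0\|.$$
We have proved the main lower bound.

**Theorem 3.2.** There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$ and $m\ge2$, there is a real $r_0$, depending on $N$ and $m$, such that GMRES($m$) applied to any positive multiple of $B_N$ satisfies
$$\|r_j\|>\tfrac12\|r_0\|\qquad\text{for }0\le j\le\frac{c_0N^2}{m^2\log N}.$$

## 4. Comparison of the bounds

Let $J_{n,k}(\tau)$ be the least $j$ such that GMRES($n,k$) achieves $\|r_j\|\le\frac12\|r_0\|$ for all $A=\omega B$ with $B\in\mathcal C_\tau$ and all real $r_0$. Here $\omega=1/(7\sqrt n)$ if $n\ge1$, and $\omega$ is immaterial if $n=0$. Theorem 2.2, together with theorems 3.1 and 3.2 for $N=\lfloor\tau/2\rfloor$, gives:

**Corollary 4.1.** For $\tau\ge4$, $n\ge1$ and $k,m\ge2$,
$$\frac{\tau}{6(n+k)}\le J_{n,k}(\tau)\le C\Big(1+\frac{k\tau}{\sqrt n}\Big),\qquad \frac{c\,\tau^2}{m^2\log\tau}\le J_{0,m}(\tau)\le C\tau^2 .$$

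For example, GMRES($1,2$) applied to $B_N/7$ halves every real residual in $O(N)$ products, and it stores a bounded number of vectors. To give the same guarantee in whole cycles, GMRES($m$) needs $m\ge cN/\log N$, although the order of the matrix is only $2N+1$.

Theorem 3.2 also bounds the powers of $\psi_{0,m}$ from below. By (1.4), this limits every possible improvement of (1.3).

**Corollary 4.2.** Let $n\ge1$, $k\ge2$, $N\ge2$ and $A=B_N/(7\sqrt n)$. Let $\rho$ be any number such that one cycle of GMRES($n,k$) satisfies $\|r_1\|\le\rho\|r_0\|$ for all real $r_0$, for instance $\rho=\kappa(R)\Gamma_{n,k}$. Then
$$\rho^j>\tfrac12\qquad\text{for }0\le j\le\frac{c_0N^2}{(n+k)^2\log N},$$
although the method halves every real residual within $C(1+kN/\sqrt n)$ cycles.

**Remark.** Nonnormality is essential here. The argument of [15] for $n=0$ carries over as follows. Put $Q=p_{j+1}(A)(I-A)^n$. If $A$ is normal, orthogonality gives
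$$\|r_{j+1}\|^2=\langle Qr_j,r_{j+1}\rangle\le\|r_j\|\,\|Q^Tr_{j+1}\|=\|r_j\|\,\|r_{j+2}\|.$$
The ratios $\|r_{j+1}\|/\|r_j\|$ are then nondecreasing, so the worst case over $j$ cycles is exactly $\psi_{n,k}(A)^j$. The matrix $B_N$ differs from a normal matrix in only two entries.

**Remark.** The constants above are not optimized, and the results compare orders of growth. We have not determined whether the logarithm in theorem 3.2 or the factor $k$ in theorem 2.1 can be removed. The proof of theorem 2.1 uses real data. We make no claim about the particular matrices tested in [12].

## Appendix

### A.1. A Lyapunov form for $B_N$

**Theorem A.1.** $B_N\in\mathcal C_{2N}$ for every $N\ge1$.

*Proof.* Write $B=B_N$, and let $u$ be real. With the conventions of (3.1),
$$2\langle Bu,u\rangle=u_N^2+u_{-N}^2,\qquad \sum_{|l|\le N}(u_{l+1}^2+u_{l-1}^2)=2\|u\|^2. \tag{A.1}$$
Hence $B+B^T\succeq0$ and $\|B\|\le1$. Define
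$$X[u]=\sum_{l=-N}^{N-1}\Big\{\big(N+\tfrac12\big)\frac{u_l^2+u_{l+1}^2}2-\big(l+\tfrac12\big)u_lu_{l+1}\Big\}.$$
Each term lies between $0$ and $N(u_l^2+u_{l+1}^2)$, so $0\preceq X\preceq2NI$.

Let $D$ denote differentiation with respect to $u$ in the direction $Bu$, and put $\phi_l=u_l^2+u_{l-1}u_{l+1}$. Direct computation gives
$$D(u_lu_{l+1})=\tfrac12(\phi_{l+1}-\phi_l),\qquad D(u_{\pm N}^2)=2u_{\pm N}^2-\phi_{\pm N}.$$
By (A.1) and summation by parts,
$$D\sum_{l=-N}^{N-1}\frac{u_l^2+u_{l+1}^2}2=\tfrac12(\phi_N+\phi_{-N}),$$
$$D\sum_{l=-N}^{N-1}\big(l+\tfrac12\big)u_lu_{l+1}=\tfrac12\big(N+\tfrac12\big)(\phi_N+\phi_{-N})-\tfrac12\sum_{|l|\le N}\phi_l .$$
Thus $2\langle XBu,u\rangle=\frac12\sum_{|l|\le N}\phi_l$. By the second identity in (A.1), this equals $\|u\|^2-\|Bu\|^2$, which is the equation in (1.5). □

### A.2. The spectrum of $B_N$

**Theorem A.2.** The eigenvalues of $B_N$ are simple and have positive real parts. If $N>2/\omega+\frac12$, the spectral radius of $I-\omega B_N$ exceeds 1.

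*Proof.* An eigenvector $u$ has $u_N\ne0$, since the matrix is tridiagonal with nonzero off-diagonal entries. By (A.1), its eigenvalue has positive real part.

For $z^2\ne-1$, the general solution of $\frac12(u_{l+1}-u_{l-1})=\lambda(z)u_l$ is
$$u_l=c_1(-z)^{l-N}+c_2z^{-l-N}. \tag{A.2}$$
It satisfies
$$\begin{pmatrix}u_N-u_{N+1}\\u_{-N}+u_{-N-1}\end{pmatrix}=\begin{pmatrix}z+1&z^{-2N}(1-z^{-1})\\z^{-2N}(1-z^{-1})&z+1\end{pmatrix}\begin{pmatrix}c_1\\c_2\end{pmatrix}. \tag{A.3}$$
For such $z$, therefore, $\lambda(z)$ is an eigenvalue exactly when $z^{2N+1}(z+1)=\pm(z-1)$.

These two equations have no common root, and neither has a root at $0$ or $\pm1$. At a multiple root, logarithmic differentiation gives $\lambda(z)=-1/(2N+1)$, which would be a negative eigenvalue. So there are $4N+4$ distinct roots. We discard $\pm\mathrm i$ and note that $\lambda(z)$ takes each value at most twice. This leaves $2N+1$ distinct eigenvalues.

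Finally, $\operatorname{tr}B_N=1$ and $\operatorname{tr}B_N^2=\frac12-N$. Summing over the eigenvalues, we get
$$\sum|1-\omega\lambda|^2\ge2N+1-2\omega+\omega^2\big(N-\tfrac12\big),$$
which exceeds $2N+1$ under the stated condition. □

### A.3. The effect of the boundaries

**Theorem A.3.** Let $N\ge5$ and $(\log N)/N\le t\le1$, and let $b$ be supported in $|l|\le N/2$. Then, for every polynomial $q$,
$$\|q(B_N)b-q(K)b\|\le CN^3e^{-tN/2}\,\|q\|_t\,\|b\| .$$

*Proof.* For $|z|\ge e^t$, the diagonal entries of the matrix in (A.3) have modulus at least $t$, and the other entries have modulus at most $2N^{-2}$. Its inverse thus has maximum row sum at most $N$. In particular, the spectrum of $B_N$ lies inside $\mathcal E_t$, as does that of $K$.

Let $|z|=e^t$, $\lambda=\lambda(z)$ and $f=(K-\lambda I)^{-1}b$. Then $f$ is the convolution of $b$ with the sequence
$$G_l=\frac{2z^{-l}}{z+z^{-1}}\quad(l\ge0),\qquad G_l=\frac{2(-z)^{l}}{z+z^{-1}}\quad(l\le0).$$
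Since $|z+z^{-1}|\ge2\sinh t\ge2/N$, we have, for $|l|\ge N$,
$$|f_l|\le\delta e^{-t(|l|-N)},\qquad \delta=N\sqrt{N+1}\,e^{-tN/2}\|b\| .$$
The part of $f$ outside $[-N,N]$ therefore has norm at most $\sqrt N\,\delta$.

On $[-N,N]$, the vector $(B_N-\lambda I)^{-1}b$ is $f$ plus the solution (A.2) that restores the two boundary conditions. By (A.3), its coefficients satisfy $|c_1|,|c_2|\le2N\delta$. Hence
$$\|(B_N-\lambda I)^{-1}b-(K-\lambda I)^{-1}b\|\le CN^{3/2}\delta .$$
Cauchy's formula on $\mathcal E_t$, whose length is at most $2\pi\cosh1$, completes the proof. □

## References

[1] M.J. Colbrook, G. Stepaniants and A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659 (2026).

[2] S.C. Eisenstat, H.C. Elman and M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345–357.

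[3] M. Embree, The tortoise and the hare restart GMRES, SIAM Rev. 45 (2003) 259–266.

[4] M. Embree, Extending Elman's bound for GMRES, arXiv preprint (2023).

[5] G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968) 57–76.

[6] S. Kaniel and J. Stein, Least-square acceleration of iterative methods for linear equations, J. Optim. Theory Appl. 14 (1974) 431–437.

[7] O.A. Krzysik, H. De Sterck and A. Smith, Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems, arXiv:2312.04776 (2023).

[8] J. Liesen and Z. Strakoš, GMRES convergence analysis for a convection-diffusion model problem, SIAM J. Sci. Comput. 26 (2005) 1989–2009.

[9] A.S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26(2) (1986) 7–16.

[10] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, Math. Nachr. 4 (1951) 258–281.

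[11] Y. Saad and M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

[12] A. Sidi and Y. Shapira, Upper bounds for convergence rates of acceleration methods with initial iterations, Numer. Algorithms 18 (1998) 113–132.

[13] V. Simoncini and D.B. Szyld, New conditions for non-stagnation of minimal residual methods, Numer. Math. 109 (2008) 477–487.

[14] Z. Sun and C.-W. Shu, Strong stability of explicit Runge–Kutta time discretizations, SIAM J. Numer. Anal. 57 (2019) 1158–1182.

[15] E. Vecharynski and J. Langou, The cycle-convergence of restarted GMRES for normal matrices is sublinear, SIAM J. Sci. Comput. 32 (2010) 186–196.

[16] C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009), no. 950.
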